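# Active Learning with Expert Advice: An Optimal Separation from Passive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that active learning saves labels usually assume something about the data, such as low noise or a nearly perfect expert. For binary classifiers, some assumption of this kind is necessary. In this paper, we show that none is needed for real-valued experts under the absolute loss, and we determine how large the saving can be. Against the Lipschitz experts on $[0,1]^d$ with $d\ge3$, average regret $\varepsilon$ on every sequence takes $\tilde\Theta(\varepsilon^{-d})$ labels for a passive forecaster and $\tilde\Theta(\varepsilon^{-(d-1)})$ labels for an active one. We give corresponding upper and lower bounds on every totally bounded metric space. Our forecaster never exceeds its budget, succeeds with high probability, and selects its requests from the instances alone. Conversely, for every pool of experts, the passive label complexity is at most the $3/2$ power of the active one, up to logarithmic factors and a constant factor in $\varepsilon$. The case $d=3$ attains this limit. We also identify all attainable pairs of active and passive exponents.

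## 1 Introduction

In learning with expert advice, a forecaster predicts a sequence of labels and is compared with the best member of a pool of experts. The model goes back to Littlestone and Warmuth [16] and Vovk [21]. When every label is revealed, it is well understood for finite pools [7] and for infinite ones [12, 17, 18].

Labels are often costly. Zhao, Hoi and Zhuang [22] therefore studied an active version of the problem, with real-valued experts, binary labels, the absolute loss and an arbitrary data sequence. Their forecasters skip a label when the experts nearly agree, and in experiments they outperform random sampling with the same number of labels. This raises a basic question: in this model, can active sampling provably beat random sampling, and by how much?

Earlier results point to a negative answer. Random sampling is optimal up to a constant in the worst case over pools of $N$ experts [8]. For VC classes, active and passive learning have the same worst-case rate [2, 13]. Hanneke [11] improves the leading term by a factor proportional to the best classifier's error, but in the worst case this factor is a constant. Other savings rely on a gap between experts [3], a combinatorial condition on their advice together with a good best expert [15], a noise condition [4], or the margin properties of the sample [14]. In regression, active sampling improves the rate for piecewise constant targets, but not for Hölder targets [5].

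We show that the answer is nevertheless positive. Let $m_{\rm act}(\varepsilon)$ and $m_{\rm pas}(\varepsilon)$ be the numbers of labels that active and passive forecasters need for average regret $\varepsilon$ on all long sequences.

1. For the Lipschitz experts on a metric space with packing numbers $n(\alpha)$, up to logarithmic factors in the bounds and in the range of $\alpha$,
$$m_{\rm act}(\varepsilon)\approx\sup_{\varepsilon\le\alpha\le1}\frac{\alpha^3n(\alpha)}{\varepsilon^2},\qquad m_{\rm pas}(\varepsilon)\approx\sup_{\varepsilon\le\alpha\le1}\frac{\alpha^2n(\alpha)}{\varepsilon^2}.$$
In dimension $d\ge3$, active sampling thus removes exactly one dimension. The same holds for agnostic learning from i.i.d. data.
2. For every nontrivial pool, $m_{\rm pas}(C\varepsilon)=\tilde O(m_{\rm act}(\varepsilon)^{3/2})$. The Lipschitz experts on $[0,1]^3$ attain this power.
3. Some pool has active exponent $a$ and passive exponent $b$ if and only if $2\le a\le b\le a+1$.

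To our knowledge, this is the first polynomial separation between the worst-case active and passive label complexities of this problem.

We borrow several tools. Sums over nested cells are used in algorithmic chaining [6, 10], and our updates are importance-weighted gradient steps [8, 23]. Lemma 2 is a form of signed-digit expansion [1]. Using fine scales rarely, with a correspondingly large weight, is the idea of randomized multilevel Monte Carlo [20]. The exponent $d-1$ also occurs in a lower bound for passive regression under the square loss [19].

Section 2 fixes the model and recalls the guarantee of random sampling. Section 3 constructs and analyzes the active forecaster. Section 4 compares active and passive forecasters, and Section 5 discusses what remains open.

## 2 Problem Setting and Background

A pool is a set $\mathcal F$ of experts $f:\mathcal X\to[-1,1]$. A sequence $(x_1,y_1),\dots,(x_T,y_T)$ in $\mathcal X\times\{-1,1\}$ is fixed in advance and is unknown to the forecaster. In round $t$ the forecaster sees $x_t$, predicts $p_t\in[-1,1]$, and may then request $y_t$. It may randomize, and $z_t\in\{0,1\}$ indicates a request. The absolute loss is $|p_t-y_t|=1-y_tp_t$, so the regret is
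$$R_T=\sup_{f\in\mathcal F}G(f)-\sum_{t=1}^Ty_tp_t,\qquad\text{where } G(f)=\sum_{t=1}^Ty_tf(x_t).$$
We call $G(f)$ the gain of $f$. This is the model of [22], with $[0,1]$ rescaled to $[-1,1]$ and with infinite pools allowed.

An *active* forecaster with budget $Q$ makes at most $Q$ requests on every run. It is *passive* if its set of labeled rounds is chosen independently of the sequence. A passive forecaster still sees every instance, and its predictions are unrestricted.

Let $R_{\rm act}(T,Q)$ be the infimum, over active forecasters with budget $Q$, of the worst-case value of $\mathbb ER_T$. The active label complexity is
$$m_{\rm act}(\varepsilon)=\min\Big\{Q\ge1:\ \limsup_{T\to\infty}R_{\rm act}(T,Q)/T\le\varepsilon\Big\}.$$
Define $R_{\rm pas}$ and $m_{\rm pas}$ in the same way. A bound on expected regret at horizon $T$ also holds on shorter sequences, since appending fair random labels does not change the expected regret against a fixed expert.

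The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides polylogarithmic factors in the displayed quantity, and $\pi_J$ denotes projection onto an interval $J$.

The *sequential fat-shattering dimension* $\mathrm{fat}(\alpha)$ is the largest depth $D$ with the following property. There are instances $\xi_j$ and numbers $s_j$, each depending on $\sigma_1,\dots,\sigma_{j-1}$, such that every $\sigma\in\{\pm1\}^D$ has an expert $f_\sigma$ with
$$\sigma_j\big(f_\sigma(\xi_j)-s_j\big)\ge\alpha/2,\qquad j=1,\dots,D. \tag{1}$$
Experts belonging to different $\sigma$ differ by at least $\alpha$ somewhere. Hence, if $\mathcal F$ splits into $M$ classes within which experts differ by less than $\alpha$ everywhere, then
$$\mathrm{fat}(\alpha)\le\log_2M. \tag{2}$$

Rakhlin, Sridharan and Tewari [17, 18] show that for every $n$ and $\beta\in(0,1]$, some forecaster that sees all labels has regret at most
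$$V_n=C\Big(\beta n+\sqrt n\int_\beta^1\sqrt{\mathrm{fat}(\alpha)\ln(2en/\alpha)}\,d\alpha\Big)$$
on every sequence of length at most $n$. Since the loss is linear, this forecaster can be taken deterministic. The standard subsampling argument [8, 9] gives the guarantee of random sampling.

**Theorem 1.** *For every pool, every $Q\le T$ and every $\beta\in(0,1]$,*
$$\frac{R_{\rm pas}(T,Q)}T\le C\Big(\beta+\frac1Q+\frac1{\sqrt Q}\int_\beta^1\sqrt{\mathrm{fat}(\alpha)\ln(2eQ/\alpha)}\,d\alpha\Big).$$

*Proof.* Put each round in a set $S$ independently with probability $q=Q/(2T)$. Predict with the above forecaster for horizon $Q$, updating it only on rounds in $S$. After $Q$ updates, stop requesting and predict $0$.

The regret on the rounds in $S$ is at most $V_Q+(|S|-Q)_+$. The last term is at most $(|S|-Q/2)^2/(2Q)$, whose mean is at most $1/4$. Since $p_t$ is independent of whether $t\in S$, the expected regret against each expert on the whole sequence is at most $(V_Q+1/4)/q$. □

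## 3 Active Forecasting with Randomly Marked Cells

In this section $(\mathcal X,\rho)$ is a totally bounded metric space, and $\mathcal F$ consists of all 1-Lipschitz functions $\mathcal X\to[-1,1]$. Let $n(\alpha)$ be the largest size of a set whose points are at mutual distance at least $\alpha$.

The fine structure of an expert at scale $2^{-k}$ changes its advice by only about $2^{-k}$. We can therefore learn this structure on a random $2^{-k}$ fraction of the space, and use it there at full strength. Labels are spent at a high rate only on that fraction. The difficulty is that an expert's advantage may lie in a few places that the random choice misses. We will show that small corrections, which are cheap to learn, make up for such places.

*Cells and marks.* Fix a depth $L\ge1$. For $k=0,\dots,L$, choose a maximal $2^{-k-2}$-separated set. It has at most $n_k=n(2^{-k-2})$ points. Let $c_L(x)$ be the point of the $L$-th set nearest to $x$. For $k<L$, let $c_k(x)$ be the point of the $k$-th set nearest to $c_{k+1}(x)$. Ties are broken in a fixed order. Then $\rho(x,c_k(x))\le2^{-k-1}$.

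The level-$k$ *cell* of $x$ is $v_k(x)=\{x':c_k(x')=c_k(x)\}$. The cells form nested partitions, and we treat cells of different levels as different objects.

We *mark* each level-$k$ cell independently with probability $\min\{1,2^{1-k}\}$. Let $K(x)$ be the deepest level at which the cell of $x$ is marked. We call $v_{K(x)}(x)$ the *owner* of $x$.

*Expanding an expert.* The first lemma builds an expert from convex combinations, so that every intermediate function stays in $[-1,1]$.

**Lemma 2.** *For every $f\in\mathcal F$ there are functions $f_0,\dots,f_L$ and $g_1,\dots,g_L$ with values in $[-1,1]$ such that $f_k$ and $g_k$ are constant on level-$k$ cells, and*
$$f_k=(1-2^{-k})f_{k-1}+2^{-k}g_k,\qquad |f-f_L|\le2^{-L}.$$

*Proof.* Put $e_{-1}=0$. Let $e_k(x)$ be the projection of $f(c_k(x))$ onto the interval of radius $2^{-k-1}$ around $e_{k-1}(x)$. Then $e_k$ is constant on level-$k$ cells, and $|e_k|\le W_k:=1-2^{-k-1}$.

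We claim that $|f-e_k|\le2^{-k-1}$. This holds for $k=-1$. If the projection does not move $f(c_k(x))$, the claim follows from the Lipschitz property. If it moves the value down, then
$$e_k(x)-2^{-k-1}\le f(c_k(x))-2^{-k-1}\le f(x)\le e_{k-1}(x)+2^{-k}=e_k(x)+2^{-k-1}.$$
The remaining case is symmetric.

Set $f_k=e_k/W_k$. Since $|f_L-e_L|\le2^{-L-1}$, we get $|f-f_L|\le2^{-L}$. For $k\ge1$ we have $f_k=(1-\theta)f_{k-1}+\theta\gamma$, where $\gamma=2^{k+1}(e_k-e_{k-1})$ lies in $[-1,1]$ and $\theta=2^{-k-1}/W_k\le2^{-k}$. Take $g_k=(1-2^k\theta)f_{k-1}+2^k\theta\gamma$. □

*A comparator adapted to the marks.* The next lemma is the main step. It replaces the expert by a function that has large coefficients only on marked cells.

**Lemma 3.** *Fix the sequence, an expert $f\in\mathcal F$ and an integer $\tau\ge1$. With probability at least $1-e^{-\tau}$ over the marks, there are numbers $w^*(v)$ such that*
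$$h(x)=\sum_{k=K(x)}^Lw^*(v_k(x))$$
*satisfies $|h|\le1$ and $G(h)\ge G(f)-2^{-L}T$. Marked cells have $|w^*(v)|\le1$. Unmarked cells of level $k$ have $|w^*(v)|\le2^{1-k}$, and their squared coefficients sum to at most $16(k+\tau)2^{-k}$.*

*Proof.* For $k=L,\dots,1$ in turn, we choose functions $\omega_k\in[0,1]$ and $\sigma_k\in\{\pm1\}$. They are constant on level-$k$ cells and depend only on the marks at levels $k$ and deeper. Define the maps
$$M_ku=(1-\omega_k)u+\omega_k\sigma_k,\qquad A_k=M_L\circ\dots\circ M_{k+1},$$
where $A_L$ is the identity. With $f_k$ as in Lemma 2, our aim is
$$G(A_{k-1}f_{k-1})\ge G(A_kf_k). \tag{3}$$

Condition on the marks at levels deeper than $k$, and write $\theta=2^{-k}$. For each level-$k$ cell $v$, put
$$S_v=\sum_{t:\,x_t\in v}y_t\prod_{j>k}(1-\omega_j(x_t)),\qquad D_v=|S_v|-f_{k-1}(v)S_v\ \ge0.$$
Let $\sigma_k(v)$ be the sign of $S_v$, chosen as $1$ if $S_v=0$. If $u$ and $u'$ are constant on level-$k$ cells, then $G(A_ku)-G(A_ku')=\sum_v(u(v)-u'(v))S_v$. Therefore
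$$G(A_kf_k)-G(A_kf_{k-1})\le\theta\sum_vD_v,$$
$$G(A_{k-1}f_{k-1})-G(A_kf_{k-1})=\sum_v\omega_k(v)D_v.$$

List the level-$k$ cells in decreasing order of $D_v$. This order does not depend on the level-$k$ marks. Let $r_k=4(k+\tau)/\theta$, and set
$$\omega_k(v)=\begin{cases}1&\text{if $v$ is marked,}\\ \theta&\text{if $v$ is unmarked and among the first $r_k$ cells,}\\ 0&\text{otherwise.}\end{cases}$$
By summation by parts, (3) holds provided that, for every $j$, the first $j$ cells have total $\omega_k$-weight at least $\theta j$. This is automatic for $j\le r_k$.

For larger $j$, let $X_j$ count the marks among the first $j$ cells. Each cell is marked with probability $2\theta$, and $2(1-1/e)\ge5/4$. Hence $\exp(5\theta j/4-X_j)$ is a nonnegative supermartingale starting at $1$. If $X_j<\theta j$ for some $j>r_k$, it exceeds $e^{k+\tau}$. By the maximal inequality, this has probability at most $e^{-k-\tau}$.

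A union bound shows that (3) holds for all $k$ with probability at least $1-e^{-\tau}$. On this event, $h=A_0f_0$ satisfies $G(h)\ge G(f_L)\ge G(f)-2^{-L}T$.

It remains to find the coefficients. Let $u_0=f_0$ and $u_k=M_ku_{k-1}$. Each $u_k$ lies in $[-1,1]$ and is constant on level-$k$ cells, and $u_L=h$. For a level-$k$ cell $v$, put $w^*(v)=u_k(v)$ if $v$ is marked, and $w^*(v)=u_k(v)-u_{k-1}(v)$ otherwise. The sum in the statement then telescopes to $u_L$.

An unmarked cell has $|w^*(v)|\le2\omega_k(v)\le2\theta$, and at most $r_k$ of these coefficients are nonzero. Their squares sum to at most $4\theta^2r_k=16(k+\tau)\theta$. □

*The forecaster.* We now learn the coefficients $w^*$ online. Define
$$I_r=\sum_{k=0}^L2^{-k}n_k^{1/r}\quad(r=2,3),\qquad\lambda=\frac{Q}{12\,T^{2/3}(I_3+\tau)},$$
$$q(i)=\min\{1,\lambda i^{-1/3}\},\qquad\varphi(i)=\sqrt{i/q(i)}=\max\big\{\sqrt i,\ i^{2/3}/\sqrt\lambda\big\}.$$
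Put $\varphi(0)=0$ and $\Phi=\varphi(T)$. The procedure is given in Algorithm 1.

---

**Algorithm 1** Marked Cell Forecaster

**Input**: horizon $T$, budget $Q$, depth $L$, confidence parameter $\tau$.

**Initialize**: draw the marks, and set $w(v)=0$ for every cell.

**for** $t=1,\dots,T$ **do**

1. Receive $x_t$. Let $o_t$ be its owner, and let $i_t=|\{s\le t:o_s=o_t\}|$.
2. Compute $\bar p_t=\sum_{k=K(x_t)}^Lw(v_k(x_t))$, and predict $p_t=\pi_{[-1,1]}(\bar p_t)$.
3. If fewer than $Q$ labels have been used, request $y_t$ with probability $q(i_t)$.
4. If $y_t$ was requested and $y_t\bar p_t<1$, set $\gamma_t=y_t/q(i_t)$. Otherwise set $\gamma_t=0$.
5. Add $\gamma_t/\varphi(i_t)$ to $w(o_t)$, and project onto $[-1,1]$.
6. For each $k>K(x_t)$, add $2^{-k/2}\gamma_t/\Phi$ to $w(v_k(x_t))$, and project onto $[-2^{1-k},2^{1-k}]$.

**end for**

---

The requests do not depend on any label. Once the cells of $x_t$ are located, a round takes $O(L)$ operations.

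**Theorem 4.** *Algorithm 1 never requests more than $Q$ labels. On every sequence, with probability at least $1-6e^{-\tau}$,*
$$R_T\le2^{-L}T+C\sqrt T\,(I_2+\tau)+C\,T\,\frac{(I_3+\tau)^{3/2}}{\sqrt Q}.$$

*Proof.* If $\lambda T^{2/3}<1$, the last term exceeds $2T$ for a suitable $C$, and the bound is trivial. So assume $\lambda T^{2/3}\ge1$. This gives $\lambda^{-3/2}\le\Phi\le T$.

We analyze the algorithm without the budget test in line 3, and show that with the stated probability it meets both the budget and the regret bound. Given the marks, the $z_t$ are then independent.

We use the following Chernoff bound four times. If $Z$ is a sum of independent variables in $[0,B]$, then
$$\Pr\big(Z>2\,\mathbb EZ+B\tau\big)\le e^{-\tau}. \tag{4}$$

*Step 1: the marks and the budget.* Let $N_v$ be the number of rounds with $x_t\in v$. Put
$$U=\sum_{v\text{ marked}}\varphi(N_v),\qquad U'=\sum_{v\text{ marked}}N_v^{2/3}.$$
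By concavity, the cells of level $k$ satisfy $\sum_v\sqrt{N_v}\le\sqrt{n_kT}$ and $\sum_vN_v^{2/3}\le n_k^{1/3}T^{2/3}$. By (4), except with probability $2e^{-\tau}$,
$$U\le4\sqrt T\,I_2+4T^{2/3}I_3/\sqrt\lambda+\tau\Phi,\qquad U'\le T^{2/3}(4I_3+\tau). \tag{5}$$

Given the marks, the expected number of requests is at most $\frac32\lambda U'$. By (4), except with a further probability $e^{-\tau}$,
$$\sum_tz_t\le3\lambda U'+\tau\le12\lambda T^{2/3}(I_3+\tau)=Q.$$

*Step 2: linearization.* Fix an expert whose gain is within $1$ of the supremum. Except with probability $e^{-\tau}$, Lemma 3 supplies a comparator $h$. From now on condition on the marks, so that $h$ is fixed.

Put $\tilde y_t=y_t\mathbf 1\{y_t\bar p_t<1\}$. Then
$$y_t(h(x_t)-p_t)\le\tilde y_t(h(x_t)-\bar p_t).$$
Indeed, if $y_t\bar p_t\ge1$, the left side is at most $0$. Otherwise $y_tp_t\ge y_t\bar p_t$. Hence
$$R_T\le1+2^{-L}T+\sum_t\gamma_t(h(x_t)-\bar p_t)+\sum_t\zeta_t, \tag{6}$$
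where $\zeta_t=(1-z_t/q(i_t))\,\tilde y_t\,(h(x_t)-\bar p_t)$.

*Step 3: the sampling error.* Unmarked cells have level at least $2$, so $|\bar p_t|\le2$. The $\zeta_t$ are therefore martingale differences with $|\zeta_t|\le3/q(T)$ and conditional variance at most $9/q(T)$.

Since $1/q(T)=\Phi^2/T$, we have $|\zeta_t|/(3\Phi)\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp(\zeta_t/(3\Phi))$ has conditional mean at most $e^{1/T}$. By Markov's inequality, except with probability $e^{-\tau}$,
$$\sum_t\zeta_t\le3\Phi(\tau+1).$$

*Step 4: the gradient steps.* We recall the guarantee of projected gradient steps on an interval [23]. With nonincreasing step sizes $\eta_1,\dots,\eta_m$ and an interval of length $2$, the regret against any point $w^*$ of the interval is at most $2/\eta_m+\frac12\sum_i\eta_i\gamma_i^2$. With a constant step size $\eta$ and starting point $0$, on any interval containing $0$, the first term can be replaced by $(w^*)^2/(2\eta)$.

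Apply the first bound to each marked cell and the second to each unmarked cell, in each case over the rounds in which the cell appears in $\bar p_t$. By Lemma 3 and $\varphi(i_t)\le\Phi$,
$$\sum_t\gamma_t(h(x_t)-\bar p_t)\le2U+8\Phi\sum_{k\ge2}(k+\tau)2^{-k/2}+2Y,\qquad Y=\sum_t\frac{z_t}{\varphi(i_t)q(i_t)^2}.$$

Each term of $Y$ is at most $\varphi(i_t)^3/i_t^2\le\max\{1,\lambda^{-3/2}\}\le\Phi$. Since $\varphi(i)/\sqrt i$ is nondecreasing, $\sum_{i\le m}\varphi(i)/i\le2\varphi(m)$. The conditional mean of $Y$ is therefore $\sum_t\varphi(i_t)/i_t\le2U$. By (4), $Y\le4U+\tau\Phi$ except with probability $e^{-\tau}$.

Outside the six exceptional events, (6) gives $R_T\le2^{-L}T+C(U+\tau\Phi)$. The theorem follows from (5) and the identity $T^{2/3}/\sqrt\lambda=T\sqrt{12(I_3+\tau)/Q}$. □

*Remark.* The horizon need not be huge. On $[0,1]^d$ with $d>3$, take $2^L\approx T^{1/d}$, $\tau=\lceil\ln T\rceil$ and $Q=\lceil T^{1-1/d}\rceil$. With probability $1-6/T$ the regret is $O(T^{1-1/d})$, which is the minimax order even when all labels are revealed [12].

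## 4 Comparison of Active and Passive Forecasters

We now compare the two kinds of forecasters at equal budgets. Sections 4.1 and 4.2 treat Lipschitz experts, and Sections 4.3 and 4.4 treat arbitrary pools.

For $0<\mu\le1/2$, write $\kappa=\ln\frac{1+\mu}{1-\mu}\le3\mu$. The Kullback–Leibler divergence between labels with means $\mu$ and $-\mu$ is $\mu\kappa\le3\mu^2$.

### 4.1 Lower Bounds for Lipschitz Experts

**Theorem 5.** *For the pool of Section 3, every $\alpha\in(0,1]$ and all $T,Q\ge1$,*
$$\frac{R_{\rm act}(T,Q)}T\ge c\,\alpha\min\Big\{1,\sqrt{\frac{\alpha\,n(\alpha)}Q}\Big\},\qquad\frac{R_{\rm pas}(T,Q)}T\ge\frac{c\,\alpha}{\ln(2/\alpha)}\min\Big\{1,\sqrt{\frac{n(\alpha)}Q}\Big\}.$$
*Both bounds hold already for i.i.d. data.*

*Proof.* Take $n=n(\alpha)$ points $\xi_1,\dots,\xi_n$ at mutual distance at least $\alpha$. Draw independent signs with $\Pr(\sigma_j=1)=1/4$. Given the signs, let the rounds be i.i.d., with $x_t$ uniform on these points and $\mathbb E[y_t\mid x_t=\xi_j]=\mu\sigma_j$.

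We measure gains relative to the constant prediction $-1$. The expert
$$f(x)=-1+\max_{j:\,\sigma_j=1}(\alpha-\rho(x,\xi_j))_+,$$
with an empty maximum read as $0$, has expected relative gain $\alpha\mu T/4$.

Let $p_t(\xi_j)$ be the prediction the forecaster would make if $x_t=\xi_j$, and put
$$u_j=\frac1{2T}\sum_t(1+p_t(\xi_j))\in[0,1].$$
This is a function of the *transcript*, which consists of the instances, the internal randomness and the requested labels. The forecaster's expected relative gain is $(2\mu T/n)\sum_j\mathbb E[\sigma_ju_j]$. Hence
$$\frac{\mathbb ER_T}T\ge\frac\mu4\Big(\alpha-\frac2n\sum_jB_j\Big),\qquad B_j=\mathbb E[u_j\mid\sigma_j=1]-3\,\mathbb E[u_j\mid\sigma_j=-1]. \tag{7}$$
To bound $B_j$, fix the other signs, and let $P^\pm$ be the law of the transcript when $\sigma_j=\pm1$.

*Active forecasters.* Let $Q_j$ count the requests at $\xi_j$. The variational formula for relative entropy and the chain rule give
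$$\mathbb E^+u_j\le\mathrm{KL}(P^+\|P^-)+\ln\mathbb E^-e^{u_j}\le3\mu^2\,\mathbb E^+Q_j+(e-1)\,\mathbb E^-u_j.$$
Averaging over the other signs yields $B_j\le3\mu^2\,\mathbb E[Q_j\mid\sigma_j=1]\le12\mu^2\,\mathbb EQ_j$. Thus $\sum_jB_j\le12\mu^2Q$. For $\mu=\min\{1/2,\sqrt{\alpha n/(48Q)}\}$, the bound (7) is at least $\alpha\mu/8$.

*Passive forecasters.* The likelihood ratio $\Lambda=dP^+/dP^-$ is the product of $e^{\kappa y_t}$ over the labeled rounds with $x_t=\xi_j$. For every $r\ge1$,
$$\mathbb E^+u_j-3\,\mathbb E^-u_j\le\mathbb E^-(\Lambda-3)_+\le3^{1-r}\,\mathbb E^-\Lambda^r.$$
Choose $r=1+\log_3(4e/\alpha)$ and $\mu=\min\{1,\sqrt{n/Q}\}/(3r)$. Then $r\kappa\le1$, so
$$\mathbb E^-[e^{r\kappa y_t}\mid x_t=\xi_j]\le\cosh(r\kappa)\le1+9r^2\mu^2.$$

The labeled rounds are chosen independently of the data, so each falls on $\xi_j$ independently with probability $1/n$. Therefore $\mathbb E^-\Lambda^r\le(1+9r^2\mu^2/n)^Q\le e$. It follows that $B_j\le\alpha/4$, and (7) is again at least $\alpha\mu/8$. □

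### 4.2 Label Complexities on a Metric Space

Let $\Gamma_r(\beta)=\sup_{\beta\le\alpha\le1}\alpha^rn(\alpha)$, with value $0$ if $\beta>1$.

**Corollary 6.** *For the Lipschitz experts on any totally bounded metric space and $0<\varepsilon<1/2$,*
$$c\,\frac{\Gamma_3(C\varepsilon)}{\varepsilon^2}\ \le\ m_{\rm act}(\varepsilon)\ \le\ C\,\frac{\Gamma_3(c\varepsilon)}{\varepsilon^2}\ln^3\frac2\varepsilon,$$
$$c\,\frac{\Gamma_2(C\varepsilon\ln(2/\varepsilon))}{\varepsilon^2\ln^2(2/\varepsilon)}\ \le\ m_{\rm pas}(\varepsilon)\ \le\ \tilde O\Big(\frac{\Gamma_2(c\varepsilon)}{\varepsilon^2}\Big).$$
*In particular, if $n(\alpha)=\Theta(\alpha^{-d})$, then*
$$m_{\rm act}(\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{2,\,d-1\}}\big),\qquad m_{\rm pas}(\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{2,\,d\}}\big).$$
*For $d>3$, $m_{\rm act}(\varepsilon)=\Theta(\varepsilon^{-(d-1)})$ without logarithmic factors.*

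*Proof.* The lower bounds follow by solving the inequalities of Theorem 5 for $Q$.

For the active upper bound, use Theorem 4 with $L=\lceil\log_2(4/\varepsilon)\rceil$ and $\tau=\lceil\ln(48/\varepsilon)\rceil$. The first term and the failure event each contribute at most $\varepsilon T/4$ to the expected regret, and the second term is $o(T)$. So $Q=C(I_3+\tau)^3/\varepsilon^2$ suffices. Now $I_3\le4(L+1)\Gamma_3(\varepsilon/32)^{1/3}$ and $\Gamma_3(\varepsilon/32)\ge1$. If $n(\alpha)=O(\alpha^{-d})$ with $d>3$, the sum is geometric and $I_3+\tau=O(\varepsilon^{1-d/3})$.

For the passive upper bound, divide $[-1,1]$ into $\lceil8/\alpha\rceil$ equal bins. Classify the experts by the bins containing their values on a maximal $\alpha/4$-separated set. Experts in one class differ by at most $3\alpha/4$. By (2),
$$\mathrm{fat}(\alpha)\le n(\alpha/4)\log_2\lceil8/\alpha\rceil.$$
Insert this in Theorem 1 with $\beta=c\varepsilon$. □

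*Remark.* Corollary 6 also holds for agnostic pool-based learning. There the learner sees a sufficiently large unlabeled i.i.d. sample, requests at most $Q$ labels, and outputs $h:\mathcal X\to[-1,1]$ with expected excess absolute loss at most $\varepsilon$. For the upper bounds, run the forecaster on the sample and average its prediction rules. For the lower bounds, use $u_j=(1+h(\xi_j))/2$ in the proof of Theorem 5. Since the requests of Algorithm 1 ignore the labels, they can all be made in a single batch.

### 4.3 The Largest Possible Separation

On $[0,1]^3$ the two label complexities are $\tilde\Theta(\varepsilon^{-2})$ and $\tilde\Theta(\varepsilon^{-3})$. No pool separates them by a larger power.

**Theorem 7.** *Let $\mathcal F$ be any pool, let $0<\varepsilon<1/8$, and suppose that $m=m_{\rm act}(\varepsilon)$ is finite. Then*
$$m_{\rm pas}(C\varepsilon)\le\Big\lceil\frac m\varepsilon\ln^3\frac m\varepsilon\Big\rceil.$$
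*If two experts differ by $\Delta>0$ at some instance, then also $m\ge(\Delta^2/(32\varepsilon))^2$, and hence*
$$m_{\rm pas}(C\varepsilon)=\tilde O\big(m^{3/2}/\Delta^2\big).$$

*Proof.* We first show that
$$\mathrm{fat}(\alpha)\le16\,\varepsilon m/\alpha^2\qquad\text{for all }\alpha>8\varepsilon. \tag{8}$$

Take instances satisfying (1) with finite depth $D\ge1$, and let $T$ be a multiple of $D$. Draw $\sigma$ uniformly from $\{\pm1\}^D$. Split the rounds into $D$ equal blocks. In block $j$, present $\xi_j$ with independent labels of mean $\mu\sigma_j$. Since $\mathbb E[\sigma_js_j]=0$, the expert $f_\sigma$ has expected gain at least $\mu\alpha T/2$.

Suppose that the forecaster has so far requested $k$ labels in block $j$. Given $\sigma_1,\dots,\sigma_{j-1}$ and the transcript, the mean of $\sigma_j$ has absolute value at most
$$\tanh(k\kappa/2)\le k\tanh(\kappa/2)=k\mu.$$
If $Q_j$ counts all requests in block $j$, each round of that block therefore has expected gain at most $\mu^2\,\mathbb EQ_j$. With budget $m$, the forecaster's total expected gain is at most $\mu^2mT/D$.

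For $\mu=\min\{1/2,\alpha D/(4m)\}$, the expected regret is at least $\mu\alpha T/4$. Letting $T\to\infty$ gives $\mu\alpha\le4\varepsilon$. Since $\alpha>8\varepsilon$, this forces $\mu=\alpha D/(4m)$, and (8) follows.

Now apply Theorem 1 with $\beta=8\varepsilon$. By (8),
$$\frac{R_{\rm pas}(T,Q)}T\le C\Big(\varepsilon+\frac1Q+\sqrt{\frac{\varepsilon m\ln(Q/\varepsilon)}Q}\,\ln\frac1\varepsilon\Big).$$
This is at most $C\varepsilon$ for $Q=\lceil(m/\varepsilon)\ln^3(m/\varepsilon)\rceil$.

For the second claim, repeat the instance at which the two experts differ. Use independent labels of mean $\mu\sigma$, where $\sigma$ is a single uniform sign. The better expert gains at least $\mu\Delta/2$ per round in expectation. By Pinsker's inequality, the forecaster gains at most $\mu\sqrt{3\mu^2m/2}\le2\mu^2\sqrt m$ per round. Taking $\mu=\Delta/(8\sqrt m)$ gives $\varepsilon\ge\Delta^2/(32\sqrt m)$. □

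### 4.4 The Attainable Exponents

Define the active and passive exponents of a pool by
$$a=\limsup_{\varepsilon\to0}\frac{\ln m_{\rm act}(\varepsilon)}{\ln(1/\varepsilon)},\qquad b=\limsup_{\varepsilon\to0}\frac{\ln m_{\rm pas}(\varepsilon)}{\ln(1/\varepsilon)}.$$

**Theorem 8.** *A pair $(a,b)$ with $a<\infty$ is the pair of exponents of a pool with at least two distinct experts if and only if*
$$2\le a\le b\le a+1.$$

*Proof.* Necessity follows from Theorem 7 and $m_{\rm act}\le m_{\rm pas}$. For sufficiency we combine two pools.

Let $\mathcal F_1$ be the Lipschitz experts on $[0,1]$ with the metric $|x-x'|^{1/b}$. By Corollary 6, its exponents are $\max\{2,b-1\}\le a$ and $b$.

Let $\mathcal F_2$ consist of the experts
$$f_i(x)=(\log_2(i+1))^{-1/a}\,x(i),\qquad i\ge1,\quad x\in\{\pm1\}^{\mathbb N}.$$
We show that both of its exponents equal $a$. Put all experts of amplitude less than $\alpha/2$ in one class, and every other expert in a class of its own. Then (2) gives $\mathrm{fat}(\alpha)\le(2/\alpha)^a$. By Theorem 1, the passive exponent is at most $a$.

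For the lower bound, let $N=2^{3Q}$. Draw $i^*$ uniformly from $\{1,\dots,N\}$, draw the $x_t$ independently and uniformly, and set $y_t=x_t(i^*)$. Fix the internal randomness of an active forecaster and the instances before round $t$. The answers to its requests split the values of $i^*$ into at most $2^Q$ classes, and its prediction depends on $i^*$ only through the class. Its expected gain in round $t$ is thus at most
$$\frac1N\sum_{\text{classes }J}\mathbb E\Big|\sum_{i\in J}x_t(i)\Big|\le\frac1N\sum_J\sqrt{|J|}\le\sqrt{\frac{2^Q}N}=2^{-Q}.$$
Expert $i^*$ gains at least $(3Q+1)^{-1/a}$ per round. For $Q\ge3$, the average regret is therefore at least $\frac12(3Q+1)^{-1/a}$. So the active exponent is at least $a$.

Finally, take the disjoint union of the two domains. Let $\mathcal F$ consist of all functions whose two restrictions lie in $\mathcal F_1$ and $\mathcal F_2$. Restricting the sequence to either domain shows that its active and passive exponents are at least $a$ and $b$.

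Running one active forecaster on each domain adds both the budgets and the regrets, so the active exponent is $a$. Multiplying the numbers of classes in (2) gives $\mathrm{fat}(\alpha)=O(\alpha^{-b}\ln(2/\alpha))$. By Theorem 1, the passive exponent is $b$. □

## 5 Conclusion

We asked how many labels active learning with expert advice can save when nothing is assumed about the data. For Lipschitz experts, we determined the active and passive label complexities on every totally bounded metric space, up to logarithmic factors. In dimension at least three, active sampling saves a factor of about $1/\varepsilon$. For arbitrary pools this is the largest possible saving, and $3/2$ is the largest possible power between the two complexities.

The results have some limits. The data sequence must not react to the forecaster, since the analysis needs the marks to be independent of it. The proofs use the linearity of the absolute loss for binary labels, and do not cover other losses. Logarithmic gaps remain for passive forecasters, and for active forecasters when $d\le3$. We have not tested the algorithm experimentally. Finally, Theorem 8 says which separations occur, but we do not have a combinatorial quantity that gives the separation for each individual pool.
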